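# When Is One Restless Arm Better Than Another? A Converse for Arm-by-Arm Optimism

Claude

*Autonomous unpublished manuscript*

## Abstract

We study restless bandits in which only the pulled arm is observed. We ask when replacing an arm $A$ by an arm $B$ never lowers the optimal average reward, whatever the other arms are. The Restless-UCB policy of Wang, Huang and Lui rests on one sufficient condition for this, a stochastic order on birth-death chains. We give a condition that is necessary and sufficient for all finite ergodic arms: one online procedure must turn observations of $B$ into observations with the law of $A$, with no loss of expected reward under any policy. For generic arms with equal stationary means, this reduces to an intertwining of the transition matrices, which a linear program decides. For slowly varying two-state arms, it shows that the condition used by Restless-UCB is necessary. For general arms, the comparison is undecidable. Finally, we show that giving a channel a longer memory can lower the optimal reward, even with only two positively correlated two-state channels.

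## 1 Introduction

In the restless bandit problem [21, 13], a player faces $N$ arms, each driven by its own Markov chain. All chains move at every step. The player pulls one arm per step, sees the state of that arm only, and collects a reward that depends on this state. The aim is to maximize the long-run average reward.

One often has to compare two arms without knowing the rest of the system. An operator may choose between two wireless channels before knowing which other channels a device will use. The stationary mean does not settle the choice, because an arm is also valuable for what its observations predict.

The same comparison arises in learning. An optimistic learner needs an instance whose optimal reward is at least that of the true one. Colored-UCRL2 [13] searches for it jointly over all arms, at exponential cost. Restless-UCB [19] builds it in $O(N)$ time by modifying each arm separately. This works because of Lemma 1 of [19]: for monotone birth-death chains, shifting transition probability towards better states cannot hurt. The proof simulates the worse arm on the better one.

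That lemma raises three questions. Can an arm be better for a reason that no simulation explains? Is the stochastic order needed? Can one decide from two arms alone whether one is better? Our contributions are as follows.

- We prove that $B$ is at least as good as $A$ alongside every collection of other arms if and only if $B$ can simulate $A$ in a precise sense (Theorem 1). The main step shows that independent, uncontrolled arms can force the player through any finite interactive test.
- For generic arms with equal means, we reduce the comparison to a linear program of polynomial size (Theorem 2). We also show that a birth-death arm with an invertible transition matrix cannot be improved by changing only its speed (Corollary 1).
- For slowly varying two-state arms with equal rewards, we prove the exact converse of the lemma of [19] (Theorem 3).
- We prove that the comparison is undecidable in general (Theorem 4).
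- We give an instance satisfying all assumptions of [19] in which a longer memory strictly hurts (Proposition 1).

### 1.1 Related Works

The closest result is Lemma 1 of [19], which uses the classical monotone coupling of Markov chains [8]. Monotonicity also underlies results on index, myopic and approximate policies [10, 14, 7], which rank actions within one instance. To our knowledge, no necessary and sufficient condition for comparing restless arms across instances was known.

Theorem 1 is an analogue of Blackwell's theorem on statistical experiments [2], and its separation step follows the standard proof of that theorem. Dynamic versions are due to Greenshtein [6], de Oliveira [4], Whitmeyer and Williams [20], and Renou and Venel [17]. The last of these allows changing states and controlled information. Lynch, Segala and Vaandrager [11] prove a similar equivalence between refinement in all contexts and simulation for probabilistic automata. In those works, the decision problem or context can react to the player. Here the context consists of other arms, which cannot react, and observations of an arm come only together with its rewards.

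The coupling of intertwined chains that we use is due to Diaconis and Fill [5]; see also [18]. Condition (i) of our Lemma 3 is the causality constraint of causal transport [1]. Papadimitriou and Tsitsiklis [15] encode computations in restless arms, using transitions that depend on the player's actions, which our model does not allow. Reduction from probabilistic automata [16, 3] is a standard route to undecidability under partial observation [12].

## 2 Model Setting

An *arm* is a triple $A=(S,P,r)$, where $S$ is finite, $P$ is an irreducible aperiodic transition matrix on $S$, and $r:S\to\mathbb R$ is the mean reward. Its stationary distribution is the row vector $d$, and its mean is $m(A)=dr$. We compare $A$ with an arm $B=(S',Q,r')$, whose stationary distribution is $d'$. Their state processes are $X_t$ and $Y_t$.

Arms are independent and stationary. At each time $t=1,2,\dots$, the player pulls one arm and observes its current state. All parameters are known, so reward noise plays no role and we omit it. For an instance $\mathcal R$, let $\mu^*(\mathcal R)$ be the supremum over policies of the lower limit of the expected average reward.

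A *company* $\mathcal C$ is a finite, possibly empty, list of arms. We write $(A,\mathcal C)$ for the instance formed by $A$ and $\mathcal C$.

**Definition 1.** $B$ *dominates* $A$, written $A\preceq B$, if $\mu^*(A,\mathcal C)\le\mu^*(B,\mathcal C)$ for every company $\mathcal C$.

One increasing affine map takes all rewards of $A$, $B$ and $\mathcal C$ into $[0,1]$. Allowing real rewards therefore means that the comparison must hold at every scale of the two arms relative to the company.

If $A_i\preceq B_i$ for all $i$, then replacing one arm at a time gives $\mu^*(A_1,\dots,A_N)\le\mu^*(B_1,\dots,B_N)$. This is the property that arm-by-arm optimism needs.

A *birth-death* arm has $S=\{1,\dots,M\}$ and $P(j,k)=0$ for $|j-k|>1$. Consider two such arms, with $r$ nonincreasing and

$$P(k,k+1)+P(k+1,k)\le1\quad\text{for all }k<M.\tag{1}$$

In our terms, the argument of [19] gives $A\preceq B$ whenever

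$$r'\ge r,\qquad Q(k,k+1)\le P(k,k+1),\qquad Q(k+1,k)\ge P(k+1,k)\quad\text{for all }k<M.\tag{2}$$

## 3 Translators

In this section we define the kind of simulation that characterizes dominance. Fix a horizon $n$.

A policy uses an arm in *visits*, which are maximal runs of consecutive pulls. During a visit it sees no other arm, so the visit is described by a starting time and a stopping rule.

A *request* is a pair $\omega=(t,W)$ with $1\le t\le n$. Here $W$ is a set of nonempty words over $S$, of length at most $n-t+1$, such that every word of length $n-t+1$ has exactly one prefix in $W$. The *honest answer* is the prefix of $X_t\cdots X_n$ that lies in $W$. An answer $w$ uses pulls at times $t,\dots,t+|w|-1$.

A *history* is a sequence $h=(\omega_1,w_1,\dots,\omega_k,w_k)$ with $\omega_j=(t_j,W_j)$, $w_j\in W_j$ and $t_{j+1}>t_j+|w_j|$. Thus at least one step separates two visits. Let $p(h)$ be the probability that the honest answers to $\omega_1,\dots,\omega_k$ are $w_1,\dots,w_k$.

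A *request policy* $\sigma$ maps each history to an admissible next request or to "stop". Let $R_A(\sigma)$ be the expected reward that it collects from $A$ under honest answers.

A *responder* is a randomized procedure that serves requests using $B$. On the request $(t,W)$, it pulls $B$ at times $t,t+1,\dots$, stops when it chooses, and returns a word of $W$ whose length equals the number of pulls. It knows only the requests made so far and the states it has observed.

**Definition 2.** A responder is a *translator* for horizon $n$ if:

- **(T1)** for every history $h$, when given the requests of $h$ in order, it returns the answers of $h$ with probability $p(h)$;
- **(T2)** under every request policy $\sigma$, its pulls of $B$ earn at least $R_A(\sigma)$ in expectation.

The translator is not told $\sigma$. Algorithm 1 shows how it is used. The procedure Correspond of [19] gives a special translator, which earns at least as much at every pull on every sample path.

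> **Algorithm 1: Playing a policy for $(A,\mathcal C)$ on $(B,\mathcal C)$**
>
> **Input:** a deterministic $n$-step policy $\pi$ for $(A,\mathcal C)$, and a translator.
>
> Repeat until time $n$ has passed:
>
> 1. If $\pi$ chooses an arm of $\mathcal C$, pull it and show its state to $\pi$.
> 2. If $\pi$ chooses $A$ at time $t$, let $W$ be the set of words $w$ such that $\pi$, if shown $w$, stays on $A$ for exactly $|w|$ steps. Submit $(t,W)$ to the translator and show the answer to $\pi$.

## 4 Theoretical Analysis

This section states our results. The proofs are in Appendices A–D.

### 4.1 Dominance Is Equivalent to Translation

**Theorem 1.** *For any two arms, $A\preceq B$ if and only if a translator exists for every horizon $n$.*

Thus every valid arm-by-arm comparison can be proved by simulation, and one simulation serves all companies.

Sufficiency follows from Algorithm 1. Necessity rests on two lemmas about tests. A *test* consists of a distribution $\bar\sigma(\cdot\mid h)$ on next requests and "stop" for each history $h$, together with real payments $c(h)$. The *score* is the total reward of the pulls plus the sum of $c(h)$ over all histories reached. Let $\mathrm{hon}_A$ be the expected score of honest answers on $A$. Let $\mathrm{val}_B$ be the largest expected score of any responder on $B$.

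**Lemma 1.** *If there is no translator for horizon $n$, then some test has $\mathrm{val}_B<\mathrm{hon}_A$.*

**Remark 1.** The payments come from the multipliers of (T1), and $\bar\sigma$ from those of (T2).

**Lemma 2.** *If some test has $\mathrm{val}_B<\mathrm{hon}_A$, then some company $\mathcal C$ has $\mu^*(B,\mathcal C)<\mu^*(A,\mathcal C)$.*

**Remark 2.** A test remembers the answers and reacts to them, whereas a company ignores the player and has no common clock. We let the player give an answer by choosing which arm to look at. That arm pays only if it is followed through a whole schedule, and the schedules of inconsistent answers collide. The resulting company is finite and ergodic, but it is large and its arms are not birth-death.

### 4.2 Explicit Criteria

The empty company shows that $A\preceq B$ implies $m(A)\le m(B)$. We first treat the case of equality.

Call $B$ *nondegenerate* if $\mathbf 1$ and the vectors $Q^\tau r'$, $\tau\ge2$, span $\mathbb R^{S'}$. A birth-death matrix has simple eigenvalues. So a birth-death arm is nondegenerate exactly when $Q$ is invertible and $r'$ has a nonzero component along each nonconstant eigenvector. This holds for almost all parameters.

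**Theorem 2.** *Suppose that $m(A)=m(B)$, that $B$ is nondegenerate, and that $\ker P^2=\ker P$. Then $A\preceq B$ if and only if some stochastic $|S|\times|S'|$ matrix $\Lambda$ satisfies*

$$P\Lambda=\Lambda Q,\qquad P\Lambda r'=Pr.\tag{3}$$

The kernel condition holds if $P$ is invertible or reversible, hence for every birth-death arm. Condition (3) is a linear program in $|S||S'|$ variables.

For example, take two-state arms with equal means, nonconstant rewards and nonzero second eigenvalues. Then $A\preceq B$ exactly when the second eigenvalues agree and both rewards of $A$ lie between those of $B$. So dominance can hold when (2) fails.

**Corollary 1.** *Let $A\ne B$ be birth-death arms on $\{1,\dots,M\}$ with the same strictly decreasing reward, and let $P$ be invertible. If $A\preceq B$, then $d'\ne d$. If in addition $B$ is nondegenerate, then $m(B)>m(A)$.*

In particular, for $M\ge2$ and $0<a<1$, the more persistent chain $(1-a)I+aP$ never dominates such a $P$.

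The next theorem allows unequal means.

**Theorem 3.** *Fix $\alpha,\beta,\alpha',\beta'>0$. Let $A_\epsilon$ be the two-state arm with rewards $(1,0)$, $P(1,2)=\epsilon\alpha$ and $P(2,1)=\epsilon\beta$. Define $B_\epsilon$ in the same way from $\alpha',\beta'$. If $\alpha'\le\alpha$ and $\beta'\ge\beta$, then $A_\epsilon\preceq B_\epsilon$ for all small $\epsilon$. Otherwise, $A_\epsilon\not\preceq B_\epsilon$ for all small $\epsilon$.*

The first statement is condition (2), due to [19]. The second says that, for slow channels, no improvement in one transition rate compensates for a deterioration in the other. A channel that is good 99% of the time need not dominate one that is good 1% of the time.

### 4.3 No General Criterion Is Computable

**Theorem 4.** *It is undecidable whether $A\preceq B$ for arms with rational transition matrices. This holds even if all rewards lie in $\{-1,0,1\}$ and $m(A)=m(B)$.*

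For each $n$, the existence of a translator is a finite linear program (Appendix A.1). Hence failure of dominance can always be certified, but the horizon needed has no computable bound.

## 5 Examples on Constructed Instances

### 5.1 A Longer Memory Can Hurt

The effect in Corollary 1 also appears with an ordinary company.

**Proposition 1.** *Let $k\ge400$ be an integer. Consider three symmetric two-state arms:*

| Arm | Rewards | Flip probability |
|---|---|---|
| $A$ | $(1/2,\,0)$ | $k^{-1}$ |
| $B$ | $(1/2,\,0)$ | $k^{-3}$ |
| $C$ | $(1,\,0)$ | $k^{-3}$ |

*Then*

$$\mu^*(B,C)\le\frac58-\frac{1}{13k^{3/2}}<\frac58-\frac{1.4}{k^{2}}\le\mu^*(A,C).$$

The proof is in Appendix E. Both instances satisfy Assumptions 1–4 of [19]. A player who saw both states would earn $5/8$, so the longer memory of $B$ multiplies the loss from partial observation by an unbounded factor.

The reason is that $C$ must be probed from time to time. With $A$, probes can wait until $A$ is bad, when they cost almost nothing. With $B$, the good periods are too long to wait out.

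### 5.2 Condition (1) Cannot Be Dropped

Take two-state arms with rewards $(1,0)$, $P(1,2)=P(2,1)=Q(2,1)=0.999$ and $Q(1,2)=0.8$. They satisfy (2) but not (1).

Request one pull at time 1 and, if the answer is state 1, one more at time 21. On $A$ this earns $\frac12+\frac14(1+0.998^{20})>0.99$. We have $m(B)=0.999/1.799$, so a responder satisfying (T1) earns at most

$$m(B)+\tfrac12\big(m(B)+0.799^{20}\big)<0.84.$$

By Theorem 1, $A\not\preceq B$.

## 6 Conclusion

We showed that one restless arm dominates another exactly when it admits a translator. This yields a linear program for generic arms with equal means, a converse to the optimism lemma of Restless-UCB for slow two-state arms, and undecidability in general. Two questions remain open. Is dominance decidable for all birth-death arms? How does the order change if the company must also be birth-death?

## Broader Impact

This work is theoretical. It shows that a component which looks better in isolation, such as a more predictable channel, can lower the performance of an optimally scheduled system. It also identifies when a replacement is safe.

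## References

[1] J. Backhoff, M. Beiglböck, Y. Lin and A. Zalashko. Causal transport in discrete time and applications. *SIAM J. Optim.*, 2017.

[2] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.

[3] V. Blondel and V. Canterini. Undecidable problems for probabilistic automata of fixed dimension. *Theory Comput. Syst.*, 2003.

[4] H. de Oliveira. Blackwell's informativeness theorem using diagrams. *Games Econ. Behav.*, 2018.

[5] P. Diaconis and J. Fill. Strong stationary times via a new form of duality. *Ann. Probab.*, 1990.

[6] E. Greenshtein. Comparison of sequential experiments. *Ann. Statist.*, 1996.

[7] S. Guha, K. Munagala and P. Shi. Approximation algorithms for restless bandit problems. *J. ACM*, 2010.

[8] T. Kamae, U. Krengel and G. O'Brien. Stochastic inequalities on partially ordered spaces. *Ann. Probab.*, 1977.

[9] H. Kuhn. Extensive games and the problem of information. In *Contributions to the Theory of Games II*, 1953.

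[10] K. Liu and Q. Zhao. Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access. *IEEE Trans. Inf. Theory*, 2010.

[11] N. Lynch, R. Segala and F. Vaandrager. Observing branching structure through probabilistic contexts. *SIAM J. Comput.*, 2007.

[12] O. Madani, S. Hanks and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artif. Intell.*, 2003.

[13] R. Ortner, D. Ryabko, P. Auer and R. Munos. Regret bounds for restless Markov bandits. *ALT*, 2012. arXiv:1209.2693.

[14] Y. Ouyang and D. Teneketzis. On the optimality of myopic sensing in multi-state channels. arXiv:1305.6993.

[15] C. Papadimitriou and J. Tsitsiklis. The complexity of optimal queuing network control. *Math. Oper. Res.*, 1999.

[16] A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

[17] L. Renou and X. Venel. Comparing experiments in discounted problems. arXiv:2405.16458.

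[18] L. C. G. Rogers and J. Pitman. Markov functions. *Ann. Probab.*, 1981.

[19] S. Wang, L. Huang and J. C. S. Lui. Restless-UCB, an efficient and low-complexity algorithm for online restless bandits. *NeurIPS*, 2020. arXiv:2011.02664.

[20] M. Whitmeyer and C. Williams. Comparisons of sequential experiments for additively separable problems. arXiv:2405.13709.

[21] P. Whittle. Restless bandits: activity allocation in a changing world. *J. Appl. Probab.*, 1988.

# Appendix

## A Proof of Theorem 1

Let $V_T(\mathcal R)$ be the optimal expected reward over $T$ steps. Let $\bar V_T(\mathcal R)$ be the same quantity when the player is told all states at time 0.

**Fact 1.** *For every $T$, we have $V_T/T\le\mu^*\le\bar V_T/T$. Moreover, $\mu^*=\lim_T V_T/T$.*

*Proof.* By stationarity, restarting an optimal $T$-step policy every $T$ steps earns $V_T$ per block. By the Markov property and stationarity, no policy earns more than $\bar V_T$ in a block. Finally, $\mu^*\le\liminf_T V_T/T$ by definition. ∎

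### A.1 Proof of Lemma 1

For a responder $\rho$, let $p_\rho(h)$ and $R_\rho(\sigma)$ be the probability in (T1) and the reward in (T2). Every responder is a mixture of finitely many deterministic ones. Hence the vectors

$$\Big(\big(p_\rho(h)-p(h)\big)_h,\ \big(R_\rho(\sigma)-R_A(\sigma)\big)_\sigma\Big)$$

form a polytope. If there is no translator, this polytope misses the closed cone of vectors whose first block is zero and whose second block is nonnegative. Strict separation gives reals $u(h)$ and $\nu_\sigma\ge0$ such that

$$\max_\rho\Big[\sum_h u(h)\big(p_\rho(h)-p(h)\big)+\sum_\sigma\nu_\sigma\big(R_\rho(\sigma)-R_A(\sigma)\big)\Big]<0.\tag{4}$$

After a small perturbation and a rescaling, we may assume that $\nu$ is a probability vector with positive entries.

Call $\sigma$ *consistent* with $h$ if it submits the requests of $h$ on receiving the answers of $h$. Let $s(h)>0$ be the $\nu$-probability of consistency. Define

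$$\bar\sigma(\omega\mid h)=\nu\big(\sigma(h)=\omega\mid\sigma\text{ is consistent with }h\big),\qquad c(h)=u(h)/s(h).$$

The conditional probabilities telescope along each history. So using $\bar\sigma$ gives the same law of play as drawing $\sigma$ from $\nu$ at the outset, as in Kuhn's theorem [9]. The expected score of $\rho$ is therefore

$$\sum_\sigma\nu_\sigma R_\rho(\sigma)+\sum_h s(h)p_\rho(h)c(h).$$

The same formula with $R_A$ and $p$ gives $\mathrm{hon}_A$. Thus (4) says that $\mathrm{val}_B<\mathrm{hon}_A$. ∎

### A.2 Proof of Lemma 2

Let $\gamma=\mathrm{hon}_A-\mathrm{val}_B>0$, and put

$$R=\max(\|r\|_\infty,\|r'\|_\infty),\quad K=nR+\sum_h|c(h)|,\quad g=2K+3R,\quad G=(n+2)g.$$

Every score lies in $[-K,K]$. We first build a periodic company $\mathcal C_0$, and we remove the periodicity at the end.

#### A.2.1 Moves and slots

A *move* is a pair $v=(h,\omega)$, where $h$ is a history and $\omega$ is an admissible next request or "stop". Let $t(\omega)$ be the starting time of $\omega$, with $t(\text{stop})=n+2$. Define an opening slot $o(h)$ and an interval $U(v)$ as follows:

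- If $h$ is empty, $o(h)=0$ and $U(v)=[0,t(\omega)-1]$.
- If $h$ ends with the request $(t,W)$ and the answer $w$, then $o(h)=t+|w|$ and $U(v)=[t,t(\omega)-1]$.

Two moves *conflict* if neither is a prefix of the other. The intervals $U(v)$ of the moves of a complete play partition $[0,n+1]$. A set $\mathcal M$ of moves without conflicts lies within one complete play. Hence

$$\sum_{v\in\mathcal M}|U(v)|\le n+2,\quad\text{with equality only if }\mathcal M\text{ is a complete play.}\tag{5}$$

A *cycle* consists of the $L=2Z+1$ slots $-Z,\dots,Z$. Slots $0,\dots,n+1$ are *test slots*. Slots $a_j=4^j(n+2)$, for $1\le j\le J$, are *audit slots*. There is one audit slot for each conflicting pair of moves, followed by one *private* audit slot for each history. Test and audit slots are *open*, and all others are *closed*. Choose $Z>a_J$ so large that

$$2K\max_y\|Q^Z(y,\cdot)-d'\|_{TV}\le\gamma/4.\tag{6}$$

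The *schedule* $D(v)$ of $v=(h,\omega)$ consists of the slots $o(h),\dots,t(\omega)-1$, the slots of all conflicts involving $v$, and the private slot of $h$.

Define the baseline $b(t)=0$ on test slots and $b(t)=g$ on audit slots. The *prize* of $v$ is

$$\sum_{t\in D(v)}\big(b(t)+g\big)+g|U(v)|+c(h).$$

Let $\Pi$ be the maximum of $R$ and all prizes. On closed slots, set $b(t)=H$, where $H=(n+3+J)\Pi+K$.

#### A.2.2 The company

Each company arm runs cyclically through the slots and holds its own slot number in its state.

There is one *clock arm*. It pays $-g$ on test slots and $b(t)$ on all other slots.

For each history $h$, there are $\kappa$ independent *job arms*. In each of its own cycles, such an arm behaves as follows.

1. At slot $o(h)$, it draws $\omega\sim\bar\sigma(\cdot\mid h)$ and keeps $\omega$ in its state through the private slot. Its scheduled slots are those of $D(h,\omega)$.
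2. At each scheduled slot except the last, it draws an independent flag, raised with probability $\delta$. It keeps the flag in its state through the next scheduled slot, which is *mined* if the flag is raised.
3. Its reward is a base reward minus a penalty. The base reward is $-g$, with the prize of $(h,\omega)$ added at the private slot. The penalty is $H$ at an unscheduled slot, $H/\delta$ at a mined slot, and zero otherwise.

At slot $-Z$, each company arm has a single state. Restricted to the states reachable from it, each arm is irreducible. In stationarity, the slot numbers of the arms are independent and uniform. A job arm is *aligned* if its slot number equals that of the clock.

From now on, cycles and open or closed slots refer to the clock. The *excess* $\Xi$ of a cycle is the reward collected in it minus $\sum_t b(t)$.

The player *follows the protocol* if he pulls the clock before slot 0, pulls an aligned job arm for the empty history at slot 0, and then repeats the following:

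- Having read $\omega$ from the arm for $h$, he keeps pulling that arm through slot $t(\omega)-1$.
- If $\omega=(t,W)$, he then pulls $A$ (or $B$) for $|w|$ steps, for an adaptively chosen $w\in W$. Next he pulls an aligned job arm for the history $(h,\omega,w)$.

#### A.2.3 Lower bound for $A$

The player first pulls each company arm once, which reveals all slot numbers.

Suppose that every history has an aligned arm. In each cycle, the player follows the protocol with honest answers. After the test slots, he pulls the arms he has used at their remaining scheduled slots, and the clock otherwise. These schedules are disjoint, because moves of one play do not conflict. If he sees a raised flag, he pulls the clock for the rest of the cycle.

He never pays a penalty, so $\Xi$ is bounded independently of $\delta$. He sees a raised flag with probability at most $(n+2+J)\delta$. Otherwise $\Xi$ equals $G$ plus the honest score. For small $\delta$, therefore, $\mathbb E\,\Xi\ge G+\mathrm{hon}_A-\gamma/4$.

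A given history has no aligned arm with probability $(1-1/L)^\kappa$. If this happens for some history, the player always pulls the clock, and $\Xi=-G$. For large $\kappa$ we obtain

$$\liminf_T\frac{V_T(A,\mathcal C_0)}T\ge\frac{\sum_t b(t)+G+\mathrm{hon}_A-\gamma/2}{L}.\tag{7}$$

#### A.2.4 Upper bound for $B$

Fix a policy and a cycle, and condition on the states of all arms before the cycle. A *violation* is one of the following:

- (a) pulling an arm other than the clock at a closed slot;
- (b) at an open slot, pulling a job arm that is not scheduled;
- (c) at an open slot, pulling a job arm at a scheduled slot other than its first, without having pulled it at its preceding scheduled slot.

**Cycles with a violation.** Before penalties, each open slot contributes at most $\Pi$ to $\Xi$, and each closed slot at most 0. Consider the first violation.

For type (a), that slot contributes at most $\Pi-H$. For type (b), the penalty is $H$.

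For type (c), the relevant flag was drawn at most $a_J<Z$ steps earlier, hence within the cycle. The player has not seen it: he did not pull the arm when the flag was drawn, and a pull since then would have been an earlier violation. So the event that the first violation is this particular pull is independent of the flag. Given that event, the expected penalty is $H$.

Let $\mathcal V$ be the event that a violation occurs. By the choice of $H$,

$$\mathbb E[\Xi\,\mathbf 1_{\mathcal V}]\le-K\Pr(\mathcal V).\tag{8}$$

**Cycles without a violation.** Suppose that the player collects a prize. By backward induction, he pulled that arm at every slot of its schedule, and all these pulls were at open slots of the cycle.

We claim that the arm is aligned. If its private slot is $a_j$, the first and last of these pulls are at a distance in $[a_j-n-1,a_j]$. Consider two open slots $x<y$. If $y<a_j$, then $y-x\le a_j/4<a_j-n-1$. If $y>a_j$, then $y-x\ge3y/4\ge3a_j$. So the last pull is at clock slot $a_j$, which proves the claim.

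Let $\mathcal M$ be the set of moves whose prizes are collected. Their schedules are disjoint, so they have distinct histories and no conflicts. Before penalties, the slots of $D(v)$ together contribute $g|U(v)|+c(h)$ for each $v=(h,\omega)\in\mathcal M$. Every other open slot contributes:

- $r'(Y_t)$, if it is a test slot given to $B$;
- $0$, if it is an audit slot given to the clock;
- at most $R-g$ otherwise, in which case we call it *wasted*.

Call a cycle without violations *clean* if $\mathcal M$ is a complete play and no slot is wasted. If such a cycle is not clean, (5) gives

$$\Xi\le G-g+(n+3)R+\sum_h|c(h)|=G-K.\tag{9}$$

In a clean cycle, the player follows the protocol, and $\Xi$ is at most $G$ plus the score of the play.

**Comparison with a responder.** Build a responder that simulates the company and the player, and pulls $B$ when the player does. It uses the test's first request as the draw of the job arm pulled at slot 0. When the player ends a visit by pulling the arm for $(h,\omega,w)$, the responder answers $w$ and uses the test's next request as that arm's draw.

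A job arm makes its draw at exactly that slot, independently of the past and with the same law as the test. So the simulation is exact. At the first departure from the protocol, the responder completes the test arbitrarily, for instance by always answering a longest word.

Its score is always at least $-K$, and in a clean cycle it equals the score of the play. Together with (8) and (9), this gives $\mathbb E\,\Xi\le G+\mathbb E[\text{score}]$. By (6), the conditioning on the earlier state of $B$ changes the expected score by at most $\gamma/4$. Summing over cycles,

$$\limsup_T\frac{\bar V_T(B,\mathcal C_0)}T\le\frac{\sum_t b(t)+G+\mathrm{val}_B+\gamma/4}{L}.\tag{10}$$

#### A.2.5 Removing the periodicity

By (7) and (10), some $T$ has $\bar V_T(B,\mathcal C_0)<V_T(A,\mathcal C_0)$. Form $\mathcal C_\eta$ by letting each company arm stay at slot $-Z$ with probability $\eta$. For $0<\eta<1$, these arms are irreducible and aperiodic.

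Their stationary distributions are continuous in $\eta\in[0,1)$. Both $T$-step values are then maxima of finitely many continuous functions of $\eta$. So the strict inequality persists for small $\eta>0$, and Fact 1 gives $\mu^*(B,\mathcal C_\eta)<\mu^*(A,\mathcal C_\eta)$. ∎

### A.3 Main Proof of Theorem 1

If some horizon has no translator, Lemmas 1 and 2 give $A\not\preceq B$.

Conversely, fix a company and a horizon $n$, and run Algorithm 1 with an optimal deterministic policy $\pi$. Condition on the trajectories of the company. Then $\pi$ acts as a request policy, and its reward from the company is a function of the final history.

By (T1), that history has the same law as on $A$. By (T2), the expected reward from $B$ is at least that from $A$. Hence $V_n(B,\mathcal C)\ge V_n(A,\mathcal C)$ for all $n$, and Fact 1 completes the proof. ∎

## B Proofs of Theorem 2 and Corollary 1

### B.1 Two Lemmas

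**Lemma 3.** *Suppose that the stationary chains $X$ and $Y$ can be coupled so that, for all $t\ge1$:*

*(i) given $X_1,Y_1,\dots,X_t,Y_t$, the state $Y_{t+1}$ has law $Q(Y_t,\cdot)$;*

*(ii) $\mathbb E[r'(Y_t)\mid X_1,\dots,X_t]\ge r(X_t)$.*

*Then $A\preceq B$.*

*Proof.* Take a deterministic $n$-step policy $\pi$ for $(A,\mathcal C)$, with the company independent of $(X,Y)$. Whenever $\pi$ pulls $A$, show it $X_t$ and pay $r'(Y_t)$. The decision to pull depends only on $X_1,\dots,X_{t-1}$ and the company. By (ii), the expected reward does not fall.

A player on $(B,\mathcal C)$ can reproduce this process. At a pull at time $t$, with the previous pull at time $s$, he observes $Y_t$. He then samples $X_{s+1},\dots,X_t$ and fictitious $Y_{s+1},\dots,Y_{t-1}$ from their conditional law under the coupling, given $Y_t$ and his record up to time $s$. At the first pull the record is empty.

The time $t$ is determined by the record and the company. Given these, $Y_t$ has law $Q^{t-s}(Y_s,\cdot)$ in both processes, by (i) and the Markov property. At the first pull it has law $d'$ in both. By induction over pulls, the two processes have the same law. Now apply Fact 1. ∎

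**Lemma 4.** *Let $m(A)=m(B)$. Ask a translator for single pulls at times $t_1<\dots<t_k$, with gaps of at least 2, and let $\tilde X_1,\dots,\tilde X_k$ be its answers. Then, for $2\le\tau\le n-t_k$,*

$$\mathbb E\big[(Q^\tau r')(Y_{t_k})\mid\tilde X_1,\dots,\tilde X_k\big]=(P^\tau r)(\tilde X_k).$$

*Proof.* For $x\in S^k$, consider the policy that makes these requests and, if the answers are $x$, requests one more pull at time $t_k+\tau$. The first $k$ pulls earn $k\,m(A)$ on either arm. So (T1) and (T2) give

$$\mathbb E\Big[\mathbf 1_{\{\tilde X=x\}}\big((Q^\tau r')(Y_{t_k})-(P^\tau r)(x_k)\big)\Big]\ge0.$$

The translator does not see future requests, so the joint law of $(\tilde X,Y_{t_k})$ is the same for all these policies. The left sides sum over $x$ to $m(B)-m(A)=0$. Hence each of them is zero. ∎

### B.2 Main Proof of Theorem 2

Suppose that $A\preceq B$ and $m(A)=m(B)$. Apply Theorem 1 and Lemma 4 with $k=t_1=1$, and let $\Lambda_n(x,y)=\Pr(Y_1=y\mid\tilde X_1=x)$. Any limit point $\Lambda$ as $n\to\infty$ is stochastic and satisfies

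$$d\Lambda=d',\qquad \Lambda Q^\tau r'=P^\tau r\quad\text{for all }\tau\ge2.\tag{11}$$

The matrix $P\Lambda-\Lambda Q$ annihilates $\mathbf 1$ and every $Q^\tau r'$ with $\tau\ge2$. By nondegeneracy, it is zero. Then (11) gives $P^2(\Lambda r'-r)=0$, and the kernel condition gives $P\Lambda r'=Pr$.

Conversely, assume (3). Then $d\Lambda$ is invariant for $Q$, so $d\Lambda=d'$. We use the coupling of [5]. Draw $(X_1,Y_1)$ with probabilities $d(x)\Lambda(x,y)$, and let $Y$ move according to $Q$. Given $X_t=x$ and $Y_{t+1}=y'$, set $X_{t+1}=x'$ with probability

$$\frac{P(x,x')\Lambda(x',y')}{(P\Lambda)(x,y')}.$$

Suppose that $Y_t$ has law $\Lambda(X_t,\cdot)$ given $X_1,\dots,X_t$. Since $\Lambda Q=P\Lambda$, the pair $(X_{t+1},Y_{t+1})$ then has conditional probabilities $P(X_t,x')\Lambda(x',y')$. By induction, $X$ is a $P$-chain and $\mathbb E[r'(Y_t)\mid X_1,\dots,X_t]=(\Lambda r')(X_t)$. Lemma 3 gives $(S,P,\Lambda r')\preceq B$.

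Finally, a pull is chosen before the current state is seen. So the expected reward of a policy on an arm $(S,P,f)$ depends on $f$ only through $Pf$. As $P\Lambda r'=Pr$, we get $A\preceq B$. ∎

### B.3 Proof of Corollary 1

Suppose that $A\preceq B$ and $d'=d$. Then (11) holds, since its proof did not use nondegeneracy.

Choose a polynomial $f$, divisible by $z^2$, that equals 1 at all nonzero eigenvalues of $P$ and $Q$. Both matrices are self-adjoint on $L^2(d)$. Hence $f(P)=I$, and $f(Q)$ is an orthogonal projection. By (11), $r=\Lambda f(Q)r$.

By Jensen's inequality, $\Lambda$ is a contraction on $L^2(d)$. It follows that $f(Q)r=r$ and $\Lambda r=r$. Therefore

$$\sum_{x,y}d(x)\Lambda(x,y)\big(r(x)-r(y)\big)^2=0,$$

which forces $\Lambda=I$. Applying (11) to the polynomial $zf(z)$ gives $Qr=Pr$. Detailed balance yields

$$\sum_{j\le k}d(j)(Pr-r)(j)=d(k)P(k,k+1)\big(r(k+1)-r(k)\big),$$

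and likewise for $Q$. Thus $P(k,k+1)=Q(k,k+1)$ for all $k<M$. Detailed balance then gives $P=Q$, a contradiction.

Now suppose that $A\preceq B$, that $B$ is nondegenerate, and that $m(A)=m(B)$. Theorem 2 and the invertibility of $P$ give $P\Lambda=\Lambda Q$ and $\Lambda r=r$. Since $r(1)$ is the unique maximum of $r$, we have $\Lambda(1,1)=1$.

Assume that $\Lambda(k,k)=1$ for some $k<M$. Row $k$ of $P\Lambda=\Lambda Q$ gives $P(k,k+1)\Lambda(k+1,\cdot)\le Q(k,\cdot)$. So $\Lambda(k+1,\cdot)$ is supported on $\{1,\dots,k+1\}$, where $r(k+1)$ is the unique minimum. Hence $\Lambda(k+1,k+1)=1$. By induction $\Lambda=I$, and again $P=Q$, a contradiction. ∎

## C Proof of Theorem 3

Suppose that $\alpha'\le\alpha$ and $\beta'\ge\beta$. For small $\epsilon$, condition (1) holds. Generating both stationary chains from the same uniform variables then keeps $Y_t\le X_t$, and Lemma 3 applies.

Conversely, suppose that $A_\epsilon\preceq B_\epsilon$ along a sequence $\epsilon\to0$. Fix $s>0$ and an integer $k\ge1$. Put

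$$t_j=1+j\lfloor s/\epsilon\rfloor,\qquad \ell=\lceil\epsilon^{-1/2}\rceil,\qquad \zeta=(\ell+1)\,\epsilon\max(\alpha,\beta').$$

Take a translator for horizon $t_k+\ell+1$. Let $\tilde X_0,\dots,\tilde X_k$ be its answers to single pulls at times $t_0,\dots,t_k$.

For $j\le k$, consider the policy that makes the first $j+1$ of these requests and, if $\tilde X_j=1$, requests $\ell$ consecutive pulls from time $t_j+2$. On $A_\epsilon$, it earns at least $\ell\,[\Pr(\tilde X_j=1)-\zeta]$. The translator earns at most $k+1+\ell\,[\Pr(\tilde X_j=1,Y_{t_j}=1)+\zeta]$. By (T2),

$$\Pr(\tilde X_j=1,\ Y_{t_j}=2)\le\frac{k+1}{\ell}+2\zeta\longrightarrow0.$$

So the probability that all answers equal 1 is at most the probability that all $Y_{t_j}$ equal 1, up to $o(1)$. Likewise, the probability that all $Y_{t_j}$ equal 2 is at most the probability that all answers equal 2, up to $o(1)$.

Let $p_s$ and $p'_s$ be the time-$s$ transition matrices of the continuous-time chains with rates $(\alpha,\beta)$ and $(\alpha',\beta')$. Using (T1) and letting $\epsilon\to0$,

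$$d(1)\,p_s(1,1)^k\le d'(1)\,p'_s(1,1)^k,\qquad d'(2)\,p'_s(2,2)^k\le d(2)\,p_s(2,2)^k.$$

Letting $k\to\infty$ gives $p_s(1,1)\le p'_s(1,1)$ and $p'_s(2,2)\le p_s(2,2)$ for every $s>0$. Comparing derivatives at $s=0$ gives $\alpha'\le\alpha$ and $\beta'\ge\beta$. ∎

## D Proof of Theorem 4

A two-letter probabilistic automaton consists of rational stochastic matrices $\Gamma_{+1},\Gamma_{-1}$, a rational initial distribution $\iota$, and a set $F$ of accepting states. For a word $w=w_1\cdots w_k$, put $\mathrm{acc}(w)=\iota\Gamma_{w_1}\cdots\Gamma_{w_k}\mathbf 1_F$.

**Fact 2** ([16, 3]). *Given such an automaton and a rational $\theta\in(0,1)$, it is undecidable whether some word has $\mathrm{acc}(w)>\theta$.*

Complementing $F$ and $\theta$, it is also undecidable whether $\mathrm{acc}(w)\ge\theta$ for all $w$. We construct arms for which this statement is equivalent to $A\preceq B$.

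**The arms.** Each arm runs in rounds. A new round is *idle*, *letter $+1$*, *letter $-1$* or *end*, each with probability $1/4$. An end round is either a *blank* or a *hint*, and a hint has an independent uniform sign $s\in\{\pm1\}$. The rewards at the successive steps of a round are:

| Round | Rewards |
|---|---|
| idle | $0$ |
| letter $a$ | $0,\,0,\,a,\,a$ |
| hint $s$ | $0,\,0,\,s,\,-s$ |
| blank | $0,\,0,\,0,\,0$ |

The state records the kind of round, its sign, and the position within it. In $A$, an end round is a hint with probability $\theta$.

In $B$, the state also contains a state of the automaton. This moves by $\Gamma_a$ at the start of a letter round $a$. It is redrawn from $\iota$ at the last step of an end round, and is otherwise unchanged. An end round of $B$ is a hint exactly when the automaton is in $F$ at its start.

An idle state of $B$ whose automaton state lies in the support of $\iota$ is reachable from everywhere and has a self-loop. We restrict $B$ to its unique recurrent class, so both arms are irreducible and aperiodic.

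The sign of a round is uniform given the past. So rounds that have not started contribute zero expected reward at every time, and both means are zero.

Let $\psi=(P^2r,P^3r)$ on $S$ and $\psi=(Q^2r',Q^3r')$ on $S'$. It takes values in $[-1,1]^2$. At the first step of letter $a$ it equals $(a,a)$, and at the first step of hint $s$ it equals $(s,-s)$. At all other states its second coordinate is zero.

**Dominance implies the bound.** Suppose that $A\preceq B$, and fix $w=w_1\cdots w_k$. Take a translator for horizon $4k+8$, and request single pulls at $t_j=1+4j$ for $0\le j\le k+1$.

The four corners are extreme points of $[-1,1]^2$. So Lemma 4 implies that, almost surely:

> (∗) If an answer is the first step of a letter or hint round, then the true state is the first step of a round of the same kind and sign.

Let $E_0$ be the event that the answer at $t_0$ starts hint $+1$. It has positive probability. Let $E$ be the event that, in addition, the answers at $t_1,\dots,t_k$ start the letters $w_1,\dots,w_k$. Let $E'$ be the event that $E_0$ occurs and the true states at these times start those letters.

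By (∗), $E\subseteq E'$ almost surely. By (T1), $\Pr(E)=4^{-k}\Pr(E_0)$. The event $E_0$ depends only on $Y_{t_0}$ and the translator's randomness, and on it $Y_{t_0}$ starts a hint. So $\Pr(E')=4^{-k}\Pr(E_0)$ as well. Hence $E=E'$ almost surely.

Given $E'$, the true state at $t_{k+1}$ starts a hint with probability $\mathrm{acc}(w)/4$, because the automaton is redrawn after time $t_0$. Given $E$, the answer at $t_{k+1}$ starts a hint with probability $\theta/4$. By (∗), $\mathrm{acc}(w)\ge\theta$.

**The bound implies dominance.** Suppose that $\mathrm{acc}(w)\ge\theta$ for all $w$. Run $Y$ in stationarity over all integer times, and let $X$ copy its rounds with one exception. At the start of a hint round, let $w$ be the word of letters since the previous end round. Then $X$ keeps the hint with probability $\theta/\mathrm{acc}(w)$, and otherwise replaces it by a blank.

Given the past of $X$, the automaton at the start of an end round is in $F$ with probability $\mathrm{acc}(w)$. So $X$ has a hint with conditional probability $\theta$, and $X$ is a stationary $P$-chain.

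Condition (i) of Lemma 3 holds by construction. The two rewards agree outside blank rounds of $X$. In a blank round of $X$, the sign of any discarded hint is uniform given $X$ up to the current time. So (ii) holds with equality, and $A\preceq B$. ∎

## E Proof of Proposition 1

Put $\epsilon=k^{-3}$, and call state 1 good and state 2 bad. The *loss* at a step is the larger of the two current rewards minus the reward collected. The larger reward has mean $5/8$.

**Upper bound for $(B,C)$.** Let $\ell=\lceil\sqrt{2/\epsilon}\,\rceil\le1.5k^{3/2}$. Take a deterministic $\ell$-step policy that knows both states at time 0. With probability $1/4$, arm $B$ is then good and $C$ is bad. Condition on this event.

If the policy pulls $C$ on the trajectory without flips, its expected loss is at least $\frac12(1-\epsilon)^{2\ell}$.

Otherwise it pulls only $B$ as long as $B$ does not flip. Arm $C$ is good at time $t\le\ell$ with probability at least $t\epsilon(1-\epsilon)^\ell$. So the expected loss is at least

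$$\tfrac12(1-\epsilon)^{2\ell}\,\epsilon\ell^2/2\ge\tfrac12(1-\epsilon)^{2\ell}.$$

By Fact 1,

$$\frac58-\mu^*(B,C)\ge\frac{1-2\ell\epsilon}{8\ell}\ge\frac1{13k^{3/2}}.$$

**Lower bound for $(A,C)$.** Start on $C$, and move to $A$ whenever $C$ is seen bad. Move from $A$ to $C$ only after seeing $A$ bad at a time divisible by $k$.

A pull of $C$ loses $1/2$ if $C$ is bad and $A$ is good, and loses nothing otherwise. After the first step, a loss requires that $C$ has just turned bad, or that the previous time was divisible by $k$ and $A$ has just turned good. The long-run average of these losses is at most $\epsilon/8+1/(8k^2)$.

A pull of $A$ at time $t$ loses at most 1, and only if $C$ is good. In that case, let $t-i$ be the last time at which $C$ turned good. The player has been on $A$ throughout $[t-i,t]$. So $A$ was good at every multiple of $k$ in $[t-i,t-1]$, and there are at least $\lfloor i/k\rfloor$ of these.

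Let $\varrho=\frac12\big(1+(1-2/k)^k\big)$, which lies in $[0.5,0.57]$. Arm $A$ is good at $j$ consecutive multiples of $k$ with probability at most $\varrho^j$. By independence of the arms, the expected loss from pulling $A$ at time $t$ is at most

$$\sum_{i\ge0}\frac\epsilon2\,\varrho^{\lfloor i/k\rfloor}=\frac{\epsilon k}{2(1-\varrho)}\le\frac{1.2}{k^2}.$$

The total average loss is thus at most $1.4k^{-2}$. For $k\ge400$, this is smaller than $k^{-3/2}/13$. ∎
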